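# WEIGHT DECAY CONTROLS ALL KKT POINTS OF A DEEP NETWORK IF AND ONLY IF THE ACTIVATION IS HOMOGENEOUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Norm-based generalization bounds are useful only if training keeps the weights small. For ReLU networks on a directed acyclic graph (DAG), a recent flow argument shows that weight decay does so at every Karush–Kuhn–Tucker (KKT) point, whatever the width. We determine exactly which activations have this property. Consider bias-free networks trained with the hinge loss, on any DAG with a path through three hidden layers. Let the activation be Lipschitz, piecewise $C^2$ and zero at the origin. We prove that all KKT points obey a generalization bound free of width and dimension if and only if the activation is positively homogeneous. For every other activation, every weight decay $\lambda>0$ and every large sample size $n$, there is a noiseless distribution on which, with high probability, all networks beyond a polynomial width have a KKT point with zero training loss and test error at least 99%. For GELU, SiLU and tanh, this point is a strict local minimum. Identity shortcuts cause no such failure: the flow bound holds at every local minimum of a ReLU residual network with a wide residual stream.

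## 1 INTRODUCTION

Over-parameterized networks can fit arbitrary labels, so their generalization has to be explained by the solutions that training selects. One established explanation uses the size of the weights [2]. Bounded Frobenius norms give width-independent sample complexity for ReLU networks [3; 4], and for feedforward networks with Lipschitz activations [5]. These results leave open why the norms should be bounded, and without regularization they can grow with the sample [6]. Weight decay settles the matter for global minimizers, by comparison with the zero network. Training, however, can only be expected to find a stationary point or a local minimum.

The max-total-flow analysis of [1] reaches these points. Building on the balancedness of homogeneous networks [7; 8], it shows that at a KKT point the squared weight norms of a ReLU network form a flow on its graph $G$. Consequently $\|\theta\|^2\le (T_G+2)/\lambda$, where $T_G$ is the length of a longest path. That work also treats Leaky ReLU and asserts the same conclusion for ReLU6. It leaves aside parameter-free shortcuts.

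How general is this principle? GELU and SiLU differ from ReLU by a bounded, rapidly decaying function, and approximate homogeneity has been used to analyze weight decay [9]. Exact conservation laws depend on the activation [10], but losing a conservation law only invalidates one proof. The norm bound might survive with a worse constant, or KKT points might generalize for another reason.

We show that neither happens. Fix a non-homogeneous activation and any DAG with $T_G\ge2$, for instance a multilayer perceptron with three hidden layers. However large $\lambda$ and $n$ are, a sufficiently wide network can have a KKT point that fits its sample perfectly and misclassifies almost everything else (Theorem 5). For GELU, SiLU and tanh the point is a strict local minimum, so higher-order optimality conditions do not help. The norm bound already fails with a constant number of training points in constant dimension, and it fails for ReLU6.

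The proof lets the training data create flow inside the network. We first construct a small tree network whose parameters are determined, to first order and up to output scale, by its decision boundary. This is where non-homogeneity is used. A constant number of training points next to that boundary, called *anchors*, can then exert any prescribed force on the hidden weights. We next replicate the units of the tree. With three hidden layers, replication strengthens the anchors faster than it strengthens weight decay. The anchors therefore hold an arbitrarily strong amplifier in place, and the other labels are memorized through it at negligible cost.

The closest negative results construct suboptimal local minima of unregularized objectives [11; 12], or KKT points of margin maximization that are not locally optimal [13]. They do not address whether a fixed amount of weight decay limits overfitting. Several of our tools have precedents. Choosing data to satisfy the optimality conditions of a target model is standard in machine teaching and data poisoning [14; 15]. The Hessian at duplicated units was studied by Fukumizu and Amari [16], and recovery of a deep network from its outputs by Fefferman [17]. Our result on shortcuts uses spare dimensions as in [18; 19].

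Table 1 summarizes the results. The negative ones concern the existence of bad points for worst-case distributions. We make no claim that training from a random initialization finds them.

**Table 1:** Guarantees that are uniform in width and input dimension.

| Result | Activation | Architecture | Points covered | Conclusion |
|---|---|---|---|---|
| [3; 4] | ReLU | Layered | A norm ball | Generalization |
| [5] | Lipschitz | Layered | A norm ball | Generalization |
| [1] | ReLU, Leaky ReLU | DAG | All KKT points | $\lVert\theta\rVert^2\le(T_G+2)/\lambda$ |
| Theorems 3, 5 | Any non-homogeneous | Any DAG, $T_G\ge2$ | All KKT points | No guarantee, for any $\lambda$ |
| Theorems 4, 5 | GELU, SiLU, tanh, … | Any DAG, $T_G\ge2$ | All strict local minima | No guarantee, for any $\lambda$ |
| Theorem 6 | Homogeneous | Wide ResNet, $L$ blocks | All local minima | $\lVert\theta\rVert^2\le(2L+2)/\lambda$ |

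## 2 PRELIMINARIES

Norms are Euclidean for vectors and Frobenius for matrices. An *activation* is a $\kappa$-Lipschitz function $\rho:\mathbb R\to\mathbb R$ with $\rho(0)=0$ that is $C^2$ outside finitely many exceptional points. It is *homogeneous* if $\rho(cz)=c\rho(z)$ for all $c>0$. It is *smooth* if it is $C^3$ and $z^k\rho''(z)\to0$ as $|z|\to\infty$ for every $k$. GELU, SiLU, Mish and tanh are smooth and non-homogeneous. ReLU6, ELU and hard tanh are also non-homogeneous.

We use the architecture of [1]. The DAG $G$ has one source and one sink, and $T_G$ counts the edges of a longest path. Each node $q$ is a layer of units with output $h_q=\rho(z_q)$. The source has $z_q=U^{\rm in}x$, and every other node has $z_q=\sum_{q'\to q}U^{(q'\to q)}h_{q'}$. The prediction is $f_\theta(x)=\langle v,h_{\rm sink}\rangle$, where $\theta$ collects all weights. For a sample $S$ of $n$ points with $\|x_i\|\le1$ and $y_i\in\{\pm1\}$, the objective is

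$$\mathcal R_S(\theta)=\hat{\mathcal L}(\theta,S)+\frac\lambda2\|\theta\|^2,\qquad \hat{\mathcal L}(\theta,S)=\frac1n\sum_{i=1}^n\max\big(0,1-y_if_\theta(x_i)\big).$$

We call $\theta$ a *KKT point* if

$$\lambda\theta=\sum_i\beta_iy_i\nabla_\theta f_\theta(x_i),\qquad 0\le\beta_i\le1/n,\tag{1}$$

with $\beta_i=0$ when $y_if_\theta(x_i)>1$ and $\beta_i=1/n$ when $y_if_\theta(x_i)<1$. Gradients are computed by the chain rule. Where $\rho$ is not differentiable, $\rho'$ may take any value in $[-\kappa,\kappa]$. Our constructions work for every such choice. The test error is $\mathcal L(\theta,\mathcal P)=\mathbb P_{(x,y)\sim\mathcal P}[yf_\theta(x)\le0]$.

The positive half of the characterization combines the known arguments of [1] and [3].

**Theorem 1.** *Let $\rho$ be homogeneous. Every KKT point has $\|\theta\|^2\le(T_G+2)/\lambda$. Moreover, there is $C=C(G,\kappa,\lambda)$ such that for all widths, all input dimensions and all $\mathcal P$, with probability at least $1-\delta$ over $S\sim\mathcal P^n$, every KKT point satisfies*

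$$\mathcal L(\theta,\mathcal P)\le\hat{\mathcal L}(\theta,S)+\frac{C}{\sqrt n}+\sqrt{\frac{\ln(1/\delta)}{2n}}.\tag{2}$$

(Proved in Appendix A.)

## 3 MAIN RESULTS

Pairing (1) with the incoming and the outgoing weights of a unit $j$ gives

$$\lambda\|\mathrm{in}_j\|^2-\lambda\|\mathrm{out}_j\|^2=\sum_i\beta_iy_i\Big[\frac{\partial f_\theta}{\partial h_j}\big(z_j\rho'(z_j)-\rho(z_j)\big)\Big](x_i).\tag{3}$$

For homogeneous $\rho$ the right side vanishes, which is flow conservation. We show that otherwise the data can control it. Until Theorem 5, fix a non-homogeneous $\rho$ and a graph with $L:=T_G+1\ge3$.

Appendix B chooses a bounded open set $J$ without exceptional points, an open interval $I\subset J$ on which $\rho'\ne0$, and an integer $p$. The *template* is the network

$$h_0=u,\qquad z_l=W_lh_{l-1},\qquad h_l=\rho(z_l)\quad(1\le l\le L),\qquad F(u)=z_{L+1}=W_{L+1}h_L.$$

For $1\le l\le L+1$, layer $l$ has $N_l=(6p)^{L+1-l}$ units. They form a tree. Each unit of layer $l+1$ has its own group of $6p$ children in layer $l$, half with weight $+1$ and half with weight $-1$. We take $N_0=N_1$ and $W_1=c_0\,\mathrm{Id}$, with $c_0\ge1$ so large that $c_0u\in J^{N_1}$ implies $\|u\|\le1/4$.

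Let $Z$ be the set of $u$ such that $F(u)=0$, all hidden preactivations lie in $J$, and every group has a preactivation in $I$. Following such children from the root shows that $\nabla F\neq0$ on $Z$.

Write $g_l=\partial F/\partial h_l$ and $s_l=\partial F/\partial z_l$, so that $s_{L+1}=1$. Let $s_{>l}=(s_{l+1},\dots,s_{L+1})$, and define

$$\Gamma_L=(1),\qquad\Gamma_{l-1}=\big(\Gamma_l,\ \rho'(z_l)\otimes s_{>l}\big),\qquad\Phi(u)=\big(\Gamma_mh_m^\top\big)_{m=0}^L.$$

The vector $\Gamma_m$ is a function of $z_{m+1}$. Because the template is a tree, the entries of $s_{>m}$ are, up to sign, distinct entries of $\Gamma_m$. Thus $\Phi$ contains the gradient $s_lh_m^\top$ for every possible connection from layer $m$ to a layer $l>m$. Let $\pi$ be the linear functional that pairs the last block with $W_{L+1}$, so that $\pi(\Phi(u))=F(u)$.

The first result says that $F=0$ is the only linear relation among these features on the decision boundary.

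**Theorem 2.** *Let $E_m$ be matrices and let $Q_{l,b}$ be positive semidefinite matrices. Suppose that on $Z$*

$$\sum_{m=0}^L\Gamma_m^\top E_mh_m+\sum_{l=1}^L\sum_{b=1}^{N_l}g_{l,b}\,\rho''(z_{l,b})\,h_{l-1}^\top Q_{l,b}h_{l-1}=0,\tag{4}$$

*where the second sum is omitted if $\rho$ is not smooth. Then every $Q_{l,b}$ vanishes, $E_m=0$ for $m<L$, and $E_L$ is a multiple of $W_{L+1}$.*

(Proved in Appendix B.)

By duality, finitely many boundary points supply all the forces we need. In the smooth case they can also supply curvature while exerting no force.

**Lemma 1.** *There are $u_1,\dots,u_K\in Z$ such that the $\Phi(u_k)$ span $\ker\pi$. If $\rho$ is smooth, they can be chosen together with reals $\mu_k$ such that*

$$\sum_k\mu_k\Phi(u_k)=0,\qquad\sum_k\mu_k\big[g_{l,b}\,\rho''(z_{l,b})\,h_{l-1}h_{l-1}^\top\big](u_k)\preceq-\mathrm{Id}\quad\text{for all }l,b.\tag{5}$$

(Proved in Appendix C.)

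We now embed a replicated template in $G$. Inputs are pairs $x=(u,\xi)\in\mathbb R^{N_0}\times\mathbb R^d$, with $d$ arbitrary.

**Theorem 3.** *There is $C=C(\rho,T_G)$ such that for every integer $t\ge C$ there are vectors $u^\circ,u_1^\pm,\dots,u_K^\pm$ of norm at most $1/2$ with the following property. Suppose that $t\ge C(\lambda n)^{10}$ and all widths are at least $Ct^{7L}$. Let $S$ be a sample of size $n$ consisting of*

- ***anchors** $((u_k^\pm,0),\pm1)$, each occurring at least once, and*
- ***ordinary points** $((u^\circ,\xi_i),y_i)$, where $\|\xi_i\|\le1/2$ and $y_i\langle\bar w,\xi_i\rangle\ge1/t$ for some common unit vector $\bar w$.*

*Then $\mathcal R_S$ has a KKT point $\theta^*$ with $\hat{\mathcal L}(\theta^*,S)=0$ and $\|\theta^*\|^2\ge t^7$. It satisfies $f_{\theta^*}(u^\circ,\xi)=-1/2$ whenever $\xi$ is orthogonal to all the $\xi_i$.*

(Proved in Appendix D.)

Orthogonal $\xi_i$ of norm $1/2$ are separable with margin $1/(2\sqrt n)$ under every labelling, so these KKT points fit arbitrary labels. Using only the anchors and letting $t\to\infty$ gives unbounded norm with $n$, $\lambda$ and the dimension fixed.

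Replicated units often produce saddle points, since the objective may decrease when copies separate. The curvature in (5) prevents this.

**Theorem 4.** *If $\rho$ is smooth, the constant in Theorem 3 can be chosen so that $\theta^*$ is a strict local minimum of $\mathcal R_S$ over all parameters of the network.*

(Proved in Appendix E.)

The characterization follows.

**Theorem 5.** *Let $\rho$ be an activation, let $G$ be any DAG with $T_G\ge2$, and let $\lambda>0$.*

1. *If $\rho$ is homogeneous, all KKT points satisfy (2) with probability at least $1-\delta$.*
2. *Otherwise there is $C=C(\rho,T_G)$ with the following property. For all $\epsilon,\delta\in(0,1)$ and all $n\ge(C/\epsilon)\ln(C/\delta)$, there is a distribution $\mathcal P$ with deterministic labels such that, whenever all widths are at least $(C(1+\lambda)n/\epsilon)^C$, with probability at least $1-\delta$ some KKT point has*
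$$\hat{\mathcal L}(\theta^*,S)=0\qquad\text{and}\qquad\mathcal L(\theta^*,\mathcal P)\ge1-\epsilon.$$
*If $\rho$ is smooth, this point is a strict local minimum.*

*Proof.* Part 1 is Theorem 1. For part 2, let $d=\lceil2n/\epsilon\rceil$ and take the least $t\ge2\sqrt d$ allowed by Theorem 3. Give each of the $2K$ anchors mass $\epsilon/(4K)$. Spread the remaining mass uniformly over the points $((u^\circ,e_j/2),+1)$, where $e_1,\dots,e_d$ is the standard basis. The margin condition holds with $\bar w=d^{-1/2}(1,\dots,1)$.

The sample misses an anchor with probability at most $2Ke^{-n\epsilon/(4K)}\le\delta$. Otherwise Theorems 3 and 4 apply. Every ordinary point outside the sample receives the prediction $-1/2$, so the test error is at least $(1-\epsilon/2)(1-n/d)\ge1-\epsilon$. □

**ReLU6.** In [1], ReLU6 is encoded by the four constraints numbered (76)–(79) there. Away from the kinks, exactly two are active, and their gradients are opposite nonzero normals to the graph of $\rho$. Nonnegative multipliers therefore exist for any back-propagated signal. In our construction, units at a kink have zero outgoing weights and take zero multipliers. Hence $\theta^*$ is a KKT point in that formulation too, and the norm bound underlying the ReLU6 extension in [1] is false.

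### 3.1 SHALLOW GRAPHS

Three hidden layers is the least depth at which the failure can occur for every $\lambda$.

**Lemma 2.** *If $T_G\le1$ and $\lambda>\max(\kappa,\kappa^{4/3})$, the only KKT point is $\theta=0$.*

*Proof.* With one hidden layer $U$, equation (1) gives $\lambda\|U\|\le\kappa\|v\|$ and $\lambda\|v\|\le\kappa\|U\|$, so both vanish. With two, it gives $\lambda\|U_1\|\le\kappa^2\|v\|\|U_2\|$ and $\lambda\|U_2\|\le\kappa^2\|v\|\|U_1\|$. Also $\lambda\|v\|^2=\sum_i\beta_iy_if_\theta(x_i)\le1$. Since $\kappa^2\lambda^{-1/2}<\lambda$, we get $U_1=U_2=0$, and then $v=0$. □

### 3.2 IDENTITY SHORTCUTS

Parameter-free shortcuts obstruct the argument of [1] in another way. The flow on a shortcut is not a squared norm, so the argument gives it no sign. Local minimality restores the bound. Consider

$$h_0=B_0x,\qquad h_l=h_{l-1}+B_l\,\rho(A_lh_{l-1})\in\mathbb R^D\quad(1\le l\le L),\qquad f_\theta(x)=\langle v,h_L\rangle.$$

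**Theorem 6.** *Let $\rho$ be homogeneous and $D\ge2(nL+1)$, with arbitrary widths inside the blocks. At every local minimum of $\mathcal R_S$, each of $A_l$, $B_l$ and $v$ has squared norm at most $1/\lambda$. In particular, $\|\theta\|^2\le(2L+2)/\lambda$.*

(Proved in Appendix F.)

## 4 CONCLUDING REMARKS

From three hidden layers on, flow conservation is necessary as well as sufficient for a guarantee that covers all KKT points uniformly in width and dimension. For GELU, SiLU and tanh, a distribution-free theory of this kind must use more than local optimality, for example the value of the objective or the training trajectory.

We have not optimized the exponent in the width, and the input dimension in Theorem 5 grows linearly with $n$. It remains open whether the same overfitting occurs in fixed dimension or with the logistic loss, and whether such minima can have large basins of attraction.

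# SUPPLEMENTARY MATERIAL

## A PROOF OF THEOREM 1

Add an input edge carrying $U^{\rm in}$ and an output edge carrying $v$. Assign to each edge $\lambda$ times the squared norm of its weights. By (3) this is a nonnegative flow, of value $\lambda\|v\|^2=\sum_i\beta_iy_if_\theta(x_i)\le1$. It decomposes into paths with at most $T_G+2$ edges, so $\|\theta\|^2\le c^2:=(T_G+2)/\lambda$.

Let $\sigma_i$ be independent uniform signs, and put $R_q=\mathbb E\sup_{\|\theta\|\le c}\|\sum_i\sigma_ih_q(x_i)\|$. If $H_q$ concatenates the inputs to node $q$, homogeneity gives

$$\Big\|\sum_i\sigma_ih_q(x_i)\Big\|\le c\sup_{\|w\|\le1}\Big|\sum_i\sigma_i\rho(\langle w,H_q(x_i)\rangle)\Big|.$$

The contraction inequality [20, Theorem 4.12] removes $\rho$ from the expected supremum at the cost of a factor $2\kappa$. Thus $R_{\rm source}\le2\kappa c\sqrt n$, and $R_q\le2\kappa c\sum_{q'\to q}R_{q'}$ at the other nodes. The Rademacher complexity of the ball is at most $cR_{\rm sink}/n\le C/(2\sqrt n)$.

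By the margin bound [21, Theorem 5.8], with probability at least $1-\delta$ the test error is, throughout the ball, at most the empirical ramp loss plus twice this complexity plus $\sqrt{\ln(1/\delta)/(2n)}$. The hinge loss dominates the ramp loss. □

## B PROOF OF THEOREM 2

### B.1 Functions of one variable

**Lemma 3.** *Let $\rho$ be non-homogeneous. Outside the exceptional points:*

- *(a) $1,z,\rho,\rho'$ are linearly independent;*
- *(b) $1,z,\rho,z\rho'$ are linearly independent.*

*If $\rho$ is also smooth:*

- *(c) $1,z,\rho,\rho''$ are linearly independent;*
- *(d) $z^2\notin\mathrm{span}\{1,z,\rho,\rho',\rho'',z\rho''\}$;*
- *(e) $1,z,\rho,\rho^2,z\rho',z^2\rho''$ are linearly independent.*

*Proof.* Since $\rho$ is not affine, $1,z,\rho$ are independent.

(a) If $\rho'=c_1\rho+c_2z+c_3$, then by continuity $\rho$ solves this equation on all of $\mathbb R$. So $\rho'$ is a bounded solution of $y'=c_1y+c_2$. It is therefore constant, a contradiction.

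(b) Suppose $z\rho'=c_1\rho+c_2z+c_3$. Letting $z\to0$ gives $c_3=0$. On each half-line, $\rho=A|z|^{c_1}+c_2z/(1-c_1)$ if $c_1\ne1$, and $\rho=Az+c_2z\ln|z|$ if $c_1=1$. The bound $|\rho(z)|\le\kappa|z|$ forces $\rho$ to be linear on each half-line, hence homogeneous.

(c) If $\rho''=c_1\rho+c_2z+c_3$, then $y=\rho''$ solves $y''=c_1y$ and tends to zero at both infinities. So $\rho''=0$.

(d) Every function in the span is $O(|z|)$ at infinity.

(e) Suppose $c_1z^2\rho''+c_2z\rho'+c_3\rho^2+c_4\rho+c_5z+c_6=0$ nontrivially. If $c_1=c_2=0$, then $c_3\ne0$. Completing the square shows that $c_5=0$ and that $\rho$ is constant, a contradiction.

Otherwise write $\rho=Az+A'+r$ on $(0,\infty)$, where $r,r',r''$ decay faster than every power. The polynomial part of the relation must vanish, so $c_3A=0$. What remains is

$$c_1z^2r''+c_2zr'+(c_4+2c_3A'+c_3r)\,r=0.$$

In the variable $\ln z$, this is a linear equation of order one or two with bounded coefficients and constant nonzero leading coefficient. By Grönwall's inequality, a nonzero solution has $|r|+|zr'|\ge z^{-C}$ for large $z$. So $r=0$. The negative half-line is treated in the same way, and again $\rho$ is homogeneous. □

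Let $J$ be $(-B,B)$ with the exceptional points removed, where $B$ is so large that Lemma 3 holds for the restrictions to $J$. This is possible because linear independence is witnessed by finitely many points. Choose an open interval $I\subset J$ on which $\rho'\ne0$, and choose $\eta_0$ and $\omega>0$ with $[\eta_0-\omega,\eta_0+\omega]\subset\rho(I)$. Fix $p\ge2$ with $(2p-1)\omega>B+\kappa B+|\eta_0|$.

### B.2 One layer

A *block* is a set of $2p$ coordinates with weights $w_b=\pm1$, half of each sign. For $|c|<B$, its fiber is

$$X(c)=\Big\{z\in J^{2p}:\ \sum_bw_b\rho(z_b)=c,\ \text{ some }z_b\in I\Big\}.$$

Any value $z_b\in J$ of one coordinate can be completed to a point of $X(c)$. Choose the other coordinates in $I$ so that

$$\rho(z_{b'})=\eta_0+w_{b'}\,\frac{c-w_b(\rho(z_b)-\eta_0)}{2p-1}\qquad(b'\ne b).\tag{6}$$

**Lemma 4.** *Let $k\in\{1,2\}$ and let the functions $\varphi_b$ be continuous on $J$. Suppose that on $X(c)$ the sum $\sum_b\varphi_b(z_b)$ equals a polynomial of degree at most $k$ in $\rho(z)$. Then each $\varphi_b$ is a polynomial of degree at most $k$ in $\rho$.*

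*Proof.* On $I$, use the coordinates $\eta_b=w_b\rho(z_b)$ and write $\varphi_b=\chi_b(\eta_b)$. The constraint becomes $\sum_b\eta_b=c$. Fix $b$ and $z_b\in I$, and complete by (6).

Apply $k+1$ finite differences with a common small step, in the directions $e_b-e_{b'}$ for $k+1$ distinct coordinates $b'\ne b$. They annihilate the polynomial and every $\chi_{b'}$ with $b'\neq b$. So the $(k+1)$-st differences of $\chi_b$ vanish for all small steps, locally uniformly. By mollification, $\chi_b$ is a polynomial of degree at most $k$.

Now take any $z_b\in J$ and complete it by (6). All the other $\rho(z_{b'})$ are affine in $\rho(z_b)$. Solving the identity for $\varphi_b(z_b)$ proves the claim. □

For $c\in(-B,B)^{N_{l+1}}$, let $X_l(c)$ be the set of $z\in J^{N_l}$ such that $W_{l+1}\rho(z)=c$ and every group has a coordinate in $I$. Split each group into three blocks, and assign each block one third of the group's sum. Then $X_l(c)$ contains the product of the block fibers. The split can put any three given coordinates in different blocks. By (6), $X_l(c)$ meets $I^{N_l}$.

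**Lemma 5.** *Suppose that on $X_l(c)$*

$$\sum_b\rho''(z_b)\,z^\top A_bz+\rho'(z)^\top Dz+\langle e,z\rangle+\Pi(\rho(z))=0,\tag{7}$$

*where each $A_b$ is positive or negative semidefinite and $\Pi$ is a polynomial of degree at most two. If $\rho$ is not smooth, assume that $A_b=0$ and that $\Pi$ is affine. Then all $A_b$, $D$ and $e$ vanish.*

*Proof.* Let $V$ be the span on $J$ of $1,z,z^2,\rho,\rho^2,\rho',z\rho',\rho'',z\rho'',z^2\rho''$. Fix a coordinate $b$ of a block and a linear functional $\ell$ on $V$ with $\ell(1)=\ell(\rho)=0$. By Lemma 4 with $k=1$, the rule

$$\sum_{b'}\varphi_{b'}(z_{b'})\mapsto\ell(\varphi_b),\qquad\varphi_{b'}\in V,$$

is well defined on restrictions to the block fiber. A functional on a finite-dimensional space of functions is a finite combination of point evaluations. We call the resulting signed measure a *probe* at $b$. It has total mass zero.

Expand (7) into products of one-variable functions. Suppose that each product involves at most $k$ coordinates. Integrate against $k$ probes in different blocks, holding the other blocks fixed. A product survives only if its coordinates are exactly the probed ones. We use this three times, skipping the first two steps if $\rho$ is not smooth. The required functionals exist by Lemma 3(a), (c) and (d).

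1. Probe distinct $b,b',b''$ with $\ell(\rho'')=1$, $\ell(z)=0$ and $\ell'(z)=\ell''(z)=1$. This gives $(A_b)_{b'b''}=0$. Every remaining product involves at most two coordinates.
2. Probe $b\ne b'$ with $\ell(\rho'')=1$ and $\ell'(z^2)=1$, where $\ell'$ vanishes on the span in Lemma 3(d). This gives $(A_b)_{b'b'}=0$. By semidefiniteness, only $(A_b)_{bb}$ can be nonzero.
3. Probe $b\ne b'$ with $\ell(\rho')=1$, $\ell(z)=0$ and $\ell'(z)=1$. This gives $D_{bb'}=0$.

Now (7) reads $\sum_b\varphi_b(z_b)=-\Pi(\rho(z))$, where $\varphi_b=(A_b)_{bb}z^2\rho''+D_{bb}z\rho'+e_bz$. Apply Lemma 4 in each block. Then Lemma 3(e), or Lemma 3(b) in the non-smooth case, shows that the three coefficients vanish. □

### B.3 Induction over layers

Let $Z_{L+1}=\{0\}$ and $Z_l=\bigcup_{c\in Z_{l+1}}X_l(c)$. All fibers are nonempty, so $Z_l$ is exactly the range of $z_l$ on $Z$.

*The entries of $\Gamma_l$ are linearly independent on $Z_{l+1}$.* This is clear for $l=L$. On a fiber $X_l(c)$, a relation among the entries of $\Gamma_{l-1}$ has the form

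$$\sum_b\rho'(z_b)\langle\zeta_b,s_{>l}(c)\rangle+\langle\zeta,\Gamma_l(c)\rangle=0.$$

Lemmas 4 and 3(a) give $\langle\zeta_b,s_{>l}(c)\rangle=0$ for all $c\in Z_{l+1}$. By downward induction, $\zeta_b=0$, and then $\zeta=0$.

*Eliminating the layers.* For $l=1,\dots,L$ in turn, we show that $E_{l-1}=0$ and $Q_{l,b}=0$. Once the earlier layers have been removed, (4) involves only $h_{l-1}$ and $z_l$.

For fixed $z_l\in Z_l$, its left side is a polynomial in $h_{l-1}$. It vanishes on a nonempty relatively open subset of the affine space $\{h:W_lh=z_l\}$. For $l\ge2$ this subset is the intersection with $\rho(I)^{N_{l-1}}$, and for $l=1$ the space is a point. So the polynomial vanishes on the whole space, and we may substitute $h_{l-1}=Rz_l$ for any right inverse $R$ of $W_l$.

Split the rows of $E_{l-1}$ so that

$$\Gamma_{l-1}^\top E_{l-1}=\Gamma_l^\top E^{(0)}+\sum_b\rho'(z_{l,b})\,s_{>l}^\top E^{(b)}.$$

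Fix $z_{l+1}=c\in Z_{l+1}$. The terms of (4) that do not contain $h_{l-1}$ form a polynomial in $\rho(z_l)$ of degree at most two, and of degree at most one in the non-smooth case. Lemma 5 gives

$$g_{l,b}(c)\,R^\top Q_{l,b}R=0,\qquad s_{>l}(c)^\top E^{(b)}R=0,\qquad\Gamma_l(c)^\top E^{(0)}R=0.$$

These hold for all $c$ and $R$, and the columns of the right inverses together span $\mathbb R^{N_{l-1}}$. Independence of the entries of $\Gamma_l$ yields $E_{l-1}=0$.

We can also choose $c$ so that all hidden preactivations after layer $l$ lie in $I$. Then $g_{l,b}(c)\ne0$. Semidefiniteness gives $Q_{l,b}R=0$ for all $R$, so $Q_{l,b}=0$.

Finally, $E_Lh_L$ vanishes on a nonempty open subset of $\ker W_{L+1}$. Hence $E_L$ is a multiple of $W_{L+1}$. □

## C PROOF OF LEMMA 1

By Theorem 2 with $Q_{l,b}=0$, the linear functionals that vanish on $\Phi(Z)$ are exactly the multiples of $\pi$. So $\Phi(Z)$ spans $\ker\pi$, and finitely many points suffice.

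Let $\rho$ be smooth. Consider all finitely supported signed measures on $Z$ that annihilate $\Phi$. The tuples of matrices that they produce in (5) form a linear space. Suppose this space misses the open cone of negative definite tuples. By separation, some nonzero positive semidefinite tuple $(Q_{l,b})$ is orthogonal to it.

The second sum in (4) is then annihilated by every measure that annihilates $\Phi$. It is therefore a linear combination of the entries of $\Phi$ on $Z$, which contradicts Theorem 2. So some measure produces a negative definite tuple. Rescale it and include its support among the $u_k$, setting $\mu_k=0$ at the other points. □

## D PROOF OF THEOREM 3

Here and in Appendix E, $t$ is large and implicit constants depend only on $\rho$ and $L$. Set

$$r_1=\dots=r_{L-2}=t^7,\qquad r_{L-1}=t^6,\qquad r_L=t^4,\qquad r_{L+1}=t^{-0.1},$$

$$M_0=1,\qquad M_l=r_1\cdots r_l,\qquad\gamma=M_{L+1}^{-1/2}\le t^{-8.45},\qquad\Omega=t^{8.25}.$$

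If $\rho$ is not smooth, put $\mu_k=0$.

**The weights.** Number the nodes of a longest path $1,\dots,L$. It runs from the source to the sink. In node $l$, place $M_l$ copies of every template unit $(l,b)$. For a matrix $P\in\mathbb R^{N_0\times d}$ chosen below, define $\theta^*$ as follows.

- A copy of $(1,b)$ has input weights equal to row $b$ of $c_0[\mathrm{Id},\,P]$.
- The weight from a copy of $(l-1,b')$ to a copy of $(l,b)$ is $(W_l)_{bb'}/M_{l-1}$.
- A copy of $(L,b)$ has output weight $(W_{L+1})_b/(\gamma M_L)$.

All other weights are zero, and all other units are called *idle*. The first layer alone gives $\|\theta^*\|^2\ge t^7$.

Put $F_\theta=\gamma f_\theta$. Then $F_{\theta^*}(u,\xi)=F(u+P\xi)$. At $\theta^*$, a copy $j$ of $(l,b)$ has

$$h_j=h_{l,b},\qquad\frac{\partial F_\theta}{\partial h_j}=\frac{g_{l,b}}{M_l},\qquad\frac{\partial F_\theta}{\partial z_j}=\frac{s_{l,b}}{M_l}.\tag{8}$$

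All three quantities vanish for idle units.

**The anchors.** Since $\nabla F(u_k)\ne0$, there are $u_k^\pm=u_k+O(\gamma)$ with $F(u_k^\pm)=\pm\gamma$. Likewise there is $u^\circ=u_1+O(\gamma)$ with $F(u^\circ)=-\gamma/2$. Every anchor has margin exactly one.

**The ordinary points.** Choose $P$ to minimize $\frac12r_1c_0^2\|P\|^2$ subject to $y_iF(u^\circ+P\xi_i)\ge\gamma$ for all ordinary points.

Let $\nu=\nabla F(u_1)$. On a fixed neighborhood of $u_1$ we have $\langle\nu,\nabla F\rangle\ge\|\nu\|^2/2$. Therefore $3\gamma t\,\nu\bar w^\top/\|\nu\|^2$ is feasible. So a minimizer exists, with $\|P\|=O(\gamma t)$, and the training loss is zero. On the sample, all preactivations of copies remain in $J$.

In the direction $\nu\bar w^\top$, every constraint function increases at rate at least $\|\nu\|^2/(2t)$. This is the Mangasarian–Fromovitz constraint qualification. Hence there are $a_i\ge0$, zero on inactive constraints, such that

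$$r_1c_0P=\sum_{i\text{ ordinary}}a_iy_i\,s_1(x_i)\,\xi_i^\top,\tag{9}$$

where we used $\nabla F=c_0s_1$. Pairing with $\nu\bar w^\top$ gives

$$\sum_{i\text{ ordinary}}a_i=O(r_1\gamma t^2)=O(t).\tag{10}$$

By (9), $P\xi=0$ when $\xi$ is orthogonal to all the $\xi_i$. For such $\xi$ we have $f_{\theta^*}(u^\circ,\xi)=-1/2$.

**The anchor multipliers.** For a training input $x_i=(u,\xi)$, let $\Phi_i$ be the feature array with $h_0=u$ and all other factors evaluated at $u+P\xi$. These arrays are bounded. We construct multipliers such that $\sum_ia_iy_i\Phi_i=Y$, where the sum is over the whole sample. The target $Y$ is specified by

$$\sum_ia_iy_i\,[s_lh_{l-1}^\top](x_i)=r_lW_l\quad(1\le l\le L+1),\qquad\text{all other entries of }Y\text{ are zero}.\tag{11}$$

Thus $\|Y\|=O(t^7)$ and $\pi(Y)=6p\,r_{L+1}$.

Give one occurrence of the anchor $u_k^\pm$ the multiplier $\bar a\pm\alpha_k/2$, and give its other occurrences zero. Choose $\bar a$ by

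$$\gamma\Big(2K\bar a+\sum_{i\text{ ordinary}}a_i\Big)=6p\,r_{L+1}.\tag{12}$$

Then $\bar a\gamma=O(1)$, and by (10), $\bar a$ is at least a positive constant times $t^{8.35}$.

Put $\bar\Phi_k=\frac12(\Phi(u_k^+)+\Phi(u_k^-))$. Since $\Phi$ is Lipschitz near each $u_k$, we have $\bar\Phi_k=\Phi(u_k)+O(\gamma)$. Also $\pi(\bar\Phi_k)=0$. By Lemma 1, the map $\alpha\mapsto\sum_k\alpha_k\bar\Phi_k$ is onto $\ker\pi$ and has a bounded right inverse.

Write $\alpha_k=\Omega\mu_k+\alpha_k'$. The equation to be solved is

$$\sum_k\alpha_k'\bar\Phi_k=Y-\sum_{i\text{ ordinary}}a_iy_i\Phi_i-\bar a\sum_k\big(\Phi(u_k^+)-\Phi(u_k^-)\big)-\Omega\sum_k\mu_k\bar\Phi_k.$$

The right side lies in $\ker\pi$ by (12). Its four terms are $O(t^7)$, $O(t)$, $O(1)$ and $O(\Omega\gamma)=o(1)$. So there is a solution with $\alpha'=O(t^7)$. Consequently $\alpha=O(\Omega)=o(\bar a)$, and all $2K$ chosen multipliers are positive.

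**Verification.** We claim that $\theta^*=\sum_ia_iy_i\nabla_\theta F_{\theta^*}(x_i)$. By (8), (9) and (11), the right side equals

- $r_l(W_l)_{bb'}/M_l=(W_l)_{bb'}/M_{l-1}$ between copies in consecutive layers, and on the $u$-columns of the input matrix;
- $c_0P$ on the $\xi$-columns;
- $\gamma r_{L+1}(W_{L+1})_b=(W_{L+1})_b/(\gamma M_L)$ on the output weights;
- zero on skip edges and on weights that touch an idle unit.

This proves the claim. Set $\beta_i=\lambda\gamma a_i$. By (12), $\sum_i\beta_i=6p\lambda t^{-0.1}$, which is less than $1/n$ once $t>(6p\lambda n)^{10}$. Only points of margin exactly one have positive multipliers. So (1) holds. □

## E PROOF OF THEOREM 4

**Reduction to a Hessian.** Let $\Lambda(\theta)=\frac12\|\theta\|^2-\sum_ia_iy_iF_\theta(x_i)$, so that $\nabla\Lambda(\theta^*)=0$. Put $\Delta_i=y_i(f_\theta(x_i)-f_{\theta^*}(x_i))$. Then

$$\mathcal R_S(\theta)-\mathcal R_S(\theta^*)=\lambda\big(\Lambda(\theta)-\Lambda(\theta^*)\big)+\sum_i\Big[\tfrac1n\max\big(0,1-y_if_\theta(x_i)\big)+\beta_i\Delta_i\Big].$$

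Each bracket is at least $\min(\beta_i,1/n-\beta_i)|\Delta_i|$. This coefficient is positive for the $2K$ chosen anchors. For any constant $A$, the sum therefore dominates $A\sum_{\rm anchors}\Delta_i^2$ near $\theta^*$.

A quadratic form that is positive definite on the common kernel of some linear forms becomes positive definite after adding a large multiple of their squares. So it suffices to prove

$$\|\dot\theta\|^2-\sum_ia_iy_i\ddot F(x_i)>0\tag{13}$$

for every nonzero direction $\dot\theta$ with $\dot F=0$ at all anchors. Dots denote derivatives of the network along $\dot\theta$ at $\theta^*$.

**Decomposing the direction.** Partition the weights between copies into rectangles, one for each connected pair of template units. Treat each $u$-coordinate, and the output, as a unit with one copy.

By (8), $\dot F$ at an anchor is a linear functional of $\Phi$. Its coefficients are nonzero multiples of the sums of $\dot\theta$ over the rectangles. The $\Phi(u_k^\pm)$ span the whole feature space, since their span contains $\ker\pi$ and is not contained in it. Hence $\dot\theta$ sums to zero on every rectangle.

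For a copy $j$ of $(l,b)$, define vectors $\varphi_j$ and $\psi_j$ as follows.

- The entry of $\varphi_j$ for an earlier unit is the sum of $\dot\theta$ over the weights from that unit's copies into $j$.
- If $l=1$, then $\varphi_j$ also contains the $\xi$-part of the perturbation minus its mean over copies. These means form a matrix $c_0\dot P$.
- The entry of $\psi_j$ for a later hidden unit $(l',b')$ is $M_l/M_{l'}$ times the sum of $\dot\theta$ over the weights from $j$ to that unit's copies. For $l=L$, set $\psi_j=\gamma M_L\dot v_j$.

Entries for absent edges are zero. Both vectors have mean zero over the copies of $(l,b)$.

On each rectangle, $\dot\theta$ is the orthogonal sum of its row means, its column means and a remainder. For a rectangle from layer $m$ to layer $l$, the first two components have squared norms equal to $M_l/M_m$ times the mean squares of the corresponding entries of $\varphi$ and of $\psi$. For output weights the factor is $r_{L+1}$. The remaining orthogonal components of $\dot\theta$ are the $\dot P$-part, of squared norm $r_1c_0^2\|\dot P\|^2$, and the part $\dot\theta_{\rm idle}$ on weights that touch idle units.

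Differentiating the network twice gives

$$\ddot F=\sum_j\frac{\partial F_\theta}{\partial h_j}\,\rho''(z_j)\,\dot z_j^2+2\sum_j\rho'(z_j)\,\dot z_j\sum_{j\to j'}\frac{\partial F_\theta}{\partial z_{j'}}\,\dot\theta_{j\to j'}.\tag{14}$$

Here $j$ ranges over hidden units, and $j'$ may be the output, where $\partial F_\theta/\partial z_{j'}=\gamma$.

The weights $\theta^*$ transmit only averages over copies. So a copy $j$ of $(l,b)$ has $\dot z_j=\bar z_{l,b}+\langle\varphi_j,H_l\rangle$, where $H_1=(u,\xi)$ and $H_l=(h_1,\dots,h_{l-1})$ for $l\ge2$. The common part $\bar z_{l,b}$ is caused by $\dot P$. It is zero at anchors and $O(\|\dot P\|)$ at ordinary points.

Since $\varphi_j$ and $\psi_j$ have mean zero, their cross terms with $\bar z_{l,b}$ in (14) cancel. The left side of (13) is therefore the squared norm of the remainders plus three kinds of terms, which we treat separately.

**The direction $\dot P$.** By (10), its contribution is $(c_0^2t^7-O(t))\|\dot P\|^2$, which is positive definite.

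**Idle units.** An idle unit enters (14) only through a two-step connection, from a layer $m\ge0$ of the path to a layer $l\le L+1$. Because $G$ is acyclic and the path is longest, $l\ge m+2$. By (11), the corresponding moment $\sum_ia_iy_is_lh_m^\top$ vanishes.

This leaves only the $\xi$-inputs of idle units in the source. The vector of derivatives $\partial F_\theta/\partial z_{j'}$ over hidden units after the source has norm $O(M_2^{-1/2})=O(t^{-6.5})$. By (10) and Cauchy–Schwarz, the contribution is at least $(1-O(t^{-5.5}))\|\dot\theta_{\rm idle}\|^2$.

**Separating the copies of $(l,b)$.** Write $\varphi=(\varphi',\varphi'')$, where $\varphi'$ multiplies $h_{l-1}$. The part $\varphi''$ multiplies $\xi$ if $l=1$, is absent if $l=2$, and multiplies skip inputs if $l\ge3$. Its coefficient in $\|\dot\theta\|^2$ is at least $\varrho$, where $\varrho=t^7$ for $l=1$ and $\varrho=t^{10}\le r_{l-1}r_l$ for $l\ge3$.

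The contribution is at least the mean over copies of

$$\varrho\|\varphi''\|^2+r_{l+1}\|\psi\|^2-\varphi^\top\mathcal C\varphi-2\psi^\top\mathcal X\varphi,\tag{15}$$

where

$$\mathcal C=\sum_ia_iy_i\big[g_{l,b}\,\rho''(z_{l,b})H_lH_l^\top\big](x_i),\qquad\mathcal X=\sum_ia_iy_i\big[\rho'(z_{l,b})\,s_{>l}H_l^\top\big](x_i).$$

Since $\rho$ is $C^3$, the bracket in $\mathcal C$ is locally Lipschitz. By the choice of multipliers, $\mathcal C$ equals $\Omega$ times the $\mu$-weighted sum of this bracket at the $u_k$, up to $O(t^7)$. Thus $\mathcal C=O(\Omega)$, and by (5) its $\varphi'$-block is at most $-\frac\Omega2\mathrm{Id}$.

By (11), $\mathcal X$ is $O(r_l)$ on $\varphi'$ and zero on skip inputs. By (10), the blocks of $\mathcal C$ and $\mathcal X$ that involve $\xi$ are $O(t)$.

The diagonal blocks of (15) for $\varphi'$, $\psi$ and $\varphi''$ are therefore at least $\Omega/2$, $r_{l+1}$ and $\varrho/2$, respectively. The off-diagonal blocks have the following sizes.

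| Pair | $l=1$ | $l\ge2$ |
|---|---|---|
| $\varphi',\psi$ | $O(r_1)$ | $O(r_l)$ |
| $\varphi',\varphi''$ | $O(t)$ | $O(\Omega)$ |
| $\varphi'',\psi$ | $O(t)$ | $0$ |

In every case, the square of the entry is of smaller order than the product of the two diagonal bounds. For the first row this follows from

$$\max_{1\le l\le L}\frac{r_l^2}{r_{l+1}}=t^{8.1}=o(\Omega).$$

For the other rows it follows from $\Omega=o(t^{10})$ and $t^2=o(t^7)$. So (15) is positive definite for large $t$.

Every nonzero component of $\dot\theta$ thus contributes positively, and (13) holds. □

## F PROOF OF THEOREM 6

Put $A_{L+1}=v^\top$. The function $f_\theta$ depends on the weights only through the products $A_lB_m$ with $m<l$.

Replacing $v$ by $(1-\epsilon)v$ raises the hinge loss by at most $\epsilon$, by convexity. It lowers the penalty by $\lambda\epsilon\|v\|^2+O(\epsilon^2)$. So a local minimum has $\lambda\|v\|^2\le1$. The rescaling $(A_l,B_l)\mapsto(cA_l,B_l/c)$ preserves $f_\theta$, so $\|A_l\|=\|B_l\|$ for $1\le l\le L$.

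For $l\le L$, the rows of $A_l$ lie in the span of $h_{l-1}(x_1),\dots,h_{l-1}(x_n)$. Otherwise their orthogonal components could be shrunk without changing any training prediction. So the span $\mathcal A$ of the rows of $A_1,\dots,A_{L+1}$ has dimension at most $nL+1$. For the same reason, all columns of the $B_m$ lie in $\mathcal A$.

By the assumption on $D$, there is a linear map $T$ that sends $\mathcal A$ isometrically into $\mathcal A^\perp$ and vanishes on $\mathcal A^\perp$. Then $A_lT=0$, $T^\top B_m=0$ and $T^\top TB_m=B_m$. Fix $0\le j\le L$ and deform

$$B_m\mapsto\big((1-\epsilon)\,\mathrm{Id}+\sqrt\epsilon\,T\big)B_m\quad(m\ge j),\qquad A_l\mapsto A_l\big(\mathrm{Id}+\sqrt\epsilon\,T^\top\big)\quad(l>j).$$

Every product $A_lB_m$ with $m<l$ is unchanged, and so is $f_\theta$. The squared norm changes by

$$\epsilon\sum_{l>j}\|A_l\|^2-\epsilon\sum_{m\ge j}\|B_m\|^2+O(\epsilon^2)=\epsilon\big(\|v\|^2-\|B_j\|^2\big)+O(\epsilon^2).$$

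Local minimality forces $\|B_j\|^2\le\|v\|^2\le1/\lambda$. Summing over the $2L+2$ weight blocks gives the bound on $\|\theta\|^2$. □
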